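# Minimax Optimal Additive Noise for Classifier Training and Its Cost in $L_1$ Error

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how well a classifier network can generalize when additive training noise is its only regularizer. The class densities are assumed to be Hölder smooth of order $\beta$ and supported in the unit ball of $\boldsymbol R^d$, and performance is measured by worst-case excess error probability. For every $\beta$ we construct a noise distribution with which every sufficiently accurate minimizer of the noisy squared loss attains the minimax rate $n^{-\beta/(2\beta+d)}$. We then examine the usual design principle, which asks that the noisy data be close to the true data in $L_1$ distance. For two equally likely classes, $\beta>2$, and networks of unlimited capacity, we find the best rate attainable under a given $L_1$ budget. The optimization is over all class-specific noise densities fixed before the data are seen, and only budgets near one critical value are excluded. In this setting, $L_1$-optimal noise is never minimax optimal, and $L_1$-consistent noise can be minimax optimal if and only if $\beta\le3$. For $\beta>3$, minimax optimal noise must have limiting $L_1$ error at least $2-2^{1-d}$ at every density on the ball, the largest possible error being $2$.**

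## I. Introduction

A network with many more weights than training vectors can fit its data without learning anything about new inputs. Perturbing the training vectors with fresh random noise is one of the oldest safeguards against this. When the network is very large, the noise alone decides what is learned. It is then natural to ask how much noise can accomplish and which noise accomplishes it.

Holmström and Koistinen [1] observed that noisy training vectors are samples from a kernel density estimate. They bounded the change in the loss function by the $L_1$ error of this estimate, proved consistency, and proposed choosing the noise to make the $L_1$ error small. They left open when the noise improves generalization. The same view of noise underlies vicinal risk minimization [2], and the connection with kernel regression is developed in [3]. Expansions for small noise relate the method to derivative penalties [4], [5]. Optimal regression rates are obtained in [6] by combining noise with early stopping or weight decay.

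For noise acting alone there appears to be a barrier. A noise density is nonnegative, and density estimates with nonnegative kernels cannot profit from more than two derivatives [7]. The classifiers known to be optimal at high smoothness rely on other devices, such as signed kernels or local polynomials [8]–[10]. The closest result for nonnegative kernels that we know is due to Hall and Kang [11]. For a fixed pair of univariate densities that cross once, with curvatures of equal sign, they show that a suitable ratio of the two bandwidths imitates a fourth-order kernel. The effect generally disappears with several crossings or several variables.

We show that classification has no such barrier. For compactly supported Hölder densities of any order and dimension, the sampling scheme of [1] attains the minimax rate when the noise density is chosen properly (Theorem 1). The construction places a small signed kernel on top of a uniform density and uses the class-specific noise levels of [1] to cancel the uniform part.

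This noise gives a very poor density estimate, and our main results show that a loss of this kind is unavoidable. For two equally likely classes and unlimited network capacity, Theorem 2 gives the exact order of the best classification risk as a function of the permitted $L_1$ error. Its lower bound covers all noise densities that do not depend on the sample, with no assumption of symmetry, boundedness, or scale structure. Theorem 3 shows that beyond smoothness three, optimal noise must have an $L_1$ error asymptotically at least as large as that of our construction.

Section II describes the model, and Section III presents the noise designs and the theorems. The resulting rates are compared in Section IV, and Section V concludes. All proofs are collected in the Appendix.

## II. Noise as the Only Regularizer

### A. The Classification Problem

Write $B(r)$ for the closed ball of radius $r$ about the origin of $\boldsymbol R^d$ and $|A|$ for the Lebesgue measure of a set $A$. Put $K_h(x)=h^{-d}K(x/h)$.

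For $\beta>0$, let $l$ be the largest integer less than $\beta$. The norm $\|f\|_\beta$ is the maximum of the supremum norms on $\boldsymbol R^d$ of the derivatives of order at most $l$ and the $(\beta-l)$-Hölder seminorms of those of order $l$. Let $\mathcal F$ be the set of densities $f$ that vanish outside $B(1)$ and satisfy $\|f\|_\beta\le M$. We fix a $C^\infty$ density $f_0$ that is positive exactly on the open unit ball, and assume $M\ge\|f_0\|_\beta+1$.

There are $m\ge2$ classes, with fixed *a priori* probabilities $P^j>0$ and unknown densities $f^j\in\mathcal F$. Class $j$ supplies $n_j$ training vectors $X^j_i$, and all the vectors are independent. As recommended in [1], $n_j$ is proportional to $P^j$. We put $n=\min_j n_j$. The excess error probability of a classifier $\phi$ is

$$\mathcal E(\phi)=\int\Big(\max_jP^jf^j(x)-P^{\phi(x)}f^{\phi(x)}(x)\Big)dx .$$

The letters $c,C$ denote positive constants that may change from line to line and may depend on $d,\beta,M,f_0$ and the $P^j$. We write $a\asymp b$ for $cb\le a\le Cb$.

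The following benchmark is well known (cf. [9], [10]). We include a short proof for the present sampling scheme.

*Proposition 1:* For two equally likely classes and all large $n$, every learning rule $\phi_n$ satisfies $\sup_{f^1,f^2\in\mathcal F}E\,\mathcal E(\phi_n)\ge cn^{-\beta/(2\beta+d)}$.

### B. Training on Noisy Vectors

A *noise design* consists of probability densities $K^1,\dots,K^m$. They may depend on $n$ and $\mathcal F$ but not on the training vectors. A noisy example is produced by picking a training vector uniformly at random, keeping its label $j$, and adding a draw from $K^j$. The noisy vectors of class $j$ then have density

$$\hat f^j(x)=\frac1{n_j}\sum_{i=1}^{n_j}K^j(x-X^j_i).$$

A network is a Borel mapping $g:\boldsymbol R^d\to\boldsymbol R^m$ and classifies according to its largest output. With the unit vectors $e_j$ as targets, its noisy loss is

$$\lambda(g)=\sum_jP^j\int|e_j-g|^2\hat f^j .$$

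Let $\hat p=\sum_jP^j\hat f^j$, and let $g^*_j=P^j\hat f^j/\hat p$ where $\hat p>0$. Then $g^*$ minimizes $\lambda$ over all Borel mappings, and the *training gap* of $g$ is

$$\Gamma(g)=\lambda(g)-\lambda(g^*)=\int|g-g^*|^2\hat p. \tag{1}$$

For a given sample, logistic networks with one hidden layer can make $\Gamma$ arbitrarily small [12]. On a compact set of weights, the loss averaged over finitely many noisy examples converges uniformly to $\lambda$ [13]. Hence $g^*$ is the limit of global least-squares training as the number of noisy examples and then the network size grow. This is the meaning of unlimited capacity below.

## III. Designing Noise

### A. Noise That Attains the Minimax Rate

Fix a real, even Schwartz function $L$ whose Fourier transform equals $1$ near the origin. Thus $\int L=1$ and all moments of positive order vanish, so $L$ is a superkernel [14]. Put $\Lambda=2\|L\|_\infty$.

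*Procedure 1:*

1) Choose $b\in(0,1]$ and let $K(y)=a_b\big(1+L(y/b)/\Lambda\big)1_{B(2)}(y)$, where $a_b$ makes $K$ a density.
2) Give class $j$ the noise level $h^j=(n_j/n)^{1/d}$.
3) Train with the noise densities $K^j=K_{h^j}$.

This is an instance of the scheme in [1]. The noise is symmetric and bounded, and its density varies by at most a factor of three on its support. For equal class sizes, the construction rests on the elementary fact that adding a constant to the kernel does not change the decision. This invariance is familiar from conditionally positive definite kernels [15].

*Theorem 1:* Let $m\ge2$ and $\beta>0$. Use Procedure 1, and let $g$ be any network, chosen measurably from the data, with $\Gamma(g)\le n^{-2}$. Then, uniformly over $f^1,\dots,f^m\in\mathcal F$,

$$E\,\mathcal E(g)\le C\big(b^\beta+(nb^d)^{-1/2}\big). \tag{2}$$

In particular, $b=n^{-1/(2\beta+d)}$ gives the rate $n^{-\beta/(2\beta+d)}$. The same rate is attained without knowledge of $\beta$ or $M$ by training one such network for each $b=2^{-i}\in[1/n,1]$ and keeping the one with the fewest errors on an independent validation sample with the same class sizes.

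The theorem places no upper limit on the size of the network or its weights.

### B. Noise with a Prescribed $L_1$ Error

From now on there are two equally likely classes with $n$ training vectors each. The network $g^*$ decides by the sign of $T=\hat f^1-\hat f^2$. Our results hold for any convention at points where $T=0$. The risk of a design is

$$R_n(K^1,K^2)=\sup_{f^1,f^2\in\mathcal F}E\,\mathcal E(g^*).$$

The design criterion of [1] is the expected $L_1$ error

$$D_n(K,f)=E\int\Big|\frac1n\sum_{i=1}^nK(x-X_i)-f(x)\Big|dx,$$

where $X_1,\dots,X_n$ are independent with density $f$. A design *meets the budget* $\tau$ if $D_n(K^j,f)\le\tau$ for $j=1,2$ and all $f\in\mathcal F$. Let $R_n^*(\tau)$ be the infimum of $R_n$ over these designs.

Define

$$\tau(f)=2-2\int\min\Big\{f,\frac1{|B(2)|}\Big\},\qquad \tau_*=\sup_{f\in\mathcal F}\tau(f),\qquad \gamma=\frac{2(\beta+d)}{d+2}.$$

Every density on $B(1)$ has $\tau(f)\ge2-2^{1-d}$. Also $\tau_*<2$, and $2<\gamma<\beta$ when $\beta>2$. Finally, let

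$$\Psi_n(\tau)=\begin{cases}n^{-\beta/(2\beta+d)},&2<\beta\le3,\\[1mm] \min\Big\{n^{-3/(6+d)},\ \big(n^{\gamma}\tau^{d(\gamma-2)/2}\big)^{-1/(2\gamma+d)}\Big\},&\beta>3.\end{cases}$$

*Theorem 2:* Consider two equally likely classes. Let $\beta>2$, fix $\tau_1\in(0,\tau_*)$, and let $n$ be large.

1) No design meets a budget smaller than $cn^{-2/(d+4)}$.
2) There is a constant $C_0$ such that, uniformly for $C_0n^{-2/(d+4)}\le\tau\le\tau_1$,
$$R_n^*(\tau)\asymp(n\tau^{d/2})^{-1/2}+\Psi_n(\tau). \tag{3}$$
The implied constants may depend on $\tau_1$.
3) For each fixed $\tau>\tau_*$, we have $R_n^*(\tau)\asymp n^{-\beta/(2\beta+d)}$.

The two exponents in $\Psi_n$ for $\beta>3$ come from two designs. Ordinary noise of level $h$ has bias of order $h^2$, but bias is harmful only where it reverses the sign of $f^1-f^2$. At worst this happens on a layer of width $h$ around a nearly double zero, which costs $h^3$.

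The second design spends the $L_1$ budget on a uniform floor of height about $\tau$. A signed correction of radius $\rho$ can be cut into this floor, and it can cancel the second moment of the noise when $\tau\rho^{d+2}\asymp h^2$. The remaining bias is $h^2\rho^{\beta-2}\asymp h^\gamma\tau^{-(\gamma-2)/2}$. Theorem 2 says that no design within the budget improves on the better of these two by more than a constant factor.

### C. The $L_1$ Error of Optimal Noise

Put $\bar\gamma=\max\{3,\gamma\}$. For $\beta>3$ we have $\bar\gamma<\beta$ and $\Psi_n(1)=n^{-\bar\gamma/(2\bar\gamma+d)}$.

*Theorem 3:* Consider two equally likely classes and let $\beta>3$. Suppose that, along some infinite sequence of sample sizes,

$$R_n(K^1_n,K^2_n)=o\big(n^{-\bar\gamma/(2\bar\gamma+d)}\big).$$

Then, along this sequence, for $j=1,2$ and every density $f$ vanishing outside $B(1)$,

$$\liminf_nD_n(K^j_n,f)\ge\tau(f)\ge2-2^{1-d}. \tag{4}$$

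Procedure 1 with $b=n^{-1/(2\beta+d)}$ satisfies the hypothesis, and its $L_1$ error tends to $\tau(f)$ uniformly in $f$.

Every minimax optimal sequence of designs satisfies the hypothesis. Among all of them, Procedure 1 therefore has the smallest limiting $L_1$ error, at all densities simultaneously.

## IV. Comparison of the Rates

Table I lists the number $s$ for which $R_n^*(\tau)\asymp n^{-s/(2s+d)}$. It can be read as the number of derivatives that the best noise within the budget is able to use.

TABLE I
USABLE SMOOTHNESS UNDER AN $L_1$ BUDGET

| Budget $\tau$ | $2<\beta\le3$ | $3<\beta\le3+d/2$ | $\beta>3+d/2$ |
|---|---|---|---|
| $C_0n^{-2/(d+4)}$ (smallest possible order) | $2$ | $2$ | $2$ |
| $n^{-2/(d+6)}$ | $\beta$ | $3$ | $3$ |
| Constant below $\tau_*$ | $\beta$ | $3$ | $\gamma$ |
| Constant above $\tau_*$ | $\beta$ | $\beta$ | $\beta$ |

For $d=2$ and $\beta=6$, the four rows give the rates $n^{-1/3}$, $n^{-3/8}$, $n^{-2/5}$, and $n^{-3/7}$. The second and third rows show that a budget tending to zero can be compatible with the minimax rate exactly when $\beta\le3$. For $\beta>3$ the exponent jumps as the budget crosses $\tau_*$.

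## V. Conclusions

Additive noise alone is a minimax optimal regularizer for classification with compactly supported Hölder densities of any order. The $L_1$ criterion leads to consistency, as shown in [1], but for $\beta>2$ minimizing it costs a power of the sample size. For two equally likely classes, Theorems 2 and 3 quantify this conflict in both directions.

The results concern worst-case rates. The lower bounds apply to noise chosen before the data are seen and to networks large enough to reproduce $g^*$. A small network supplies regularization of its own and is not covered by them. Theorem 1 requires an accurate minimization of the noisy loss, and we make no claim about the time that back-propagation needs to achieve it.

## Appendix

*Proof of Proposition 1:* Let $b=n^{-1/(2\beta+d)}$, and let $w\ne0$ be smooth, supported in $B(1)$, with zero integral. Place at least $cb^{-d}$ disjoint balls of radius $b$, with centers $z_a$, in $B(1/2)$. Put $w_a=cb^\beta w((\cdot-z_a)/b)$, $f^2=f_0$, and $f^1=f_0+\sum_a\epsilon_aw_a$ with $\epsilon_a=\pm1$. For small $c$ these densities belong to $\mathcal F$.

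Changing one sign $\epsilon_a$ reverses the Bayes decision where $w_a\ne0$. The excess errors of any classifier on that ball under the two alternatives therefore add up to $\frac12\int|w_a|=cb^{\beta+d}$. The two densities are at squared Hellinger distance at most $Cb^{2\beta+d}=C/n$, so the total variation distance between the two sample laws is at most $1-c$. Averaging over the signs and summing over the balls (Assouad's argument [16]) gives the bound $cb^\beta$. □

*Proof of Theorem 1:* Let $N=\sum_jn_j$, so that $P^j=n_j/N$, and put

$$\tilde f^j(x)=\frac1{n_j}\sum_iL_{bh^j}(x-X_i^j).$$

For $x\in B(1)$ we have $|x-X_i^j|\le2\le2h^j$. Since $(h^j)^{-d}=n/n_j$,

$$P^j\hat f^j(x)=\frac{a_bn}{N}+\frac{a_bb^d}{\Lambda}P^j\tilde f^j(x).$$

The first term is the same for all classes, and $a_b\asymp1$. Define

$$q_j=\frac{\Lambda}{a_bb^d}\Big(\hat p\,g_j-\frac{a_bn}N\Big).$$

Since $\hat p>0$ on $B(1)$, the $q_j$ are ordered there exactly as the outputs $g_j$. Moreover, $q_j-P^j\tilde f^j=\Lambda a_b^{-1}b^{-d}\hat p\,(g_j-g_j^*)$. By (1) and the Cauchy–Schwarz inequality,

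$$\mathcal E(g)\le\sum_j\int_{B(1)}|q_j-P^jf^j|\le\sum_j\int_{B(1)}|\tilde f^j-f^j|+Cb^{-d}\Gamma(g)^{1/2}.$$

Taylor's formula bounds the bias of $\tilde f^j(x)$ by $Cb^\beta$, and its variance is at most $C/(nb^d)$. The last term above is at most $C/(nb^d)$. This proves (2) for $nb^d\ge1$, and (2) is trivial otherwise.

By Hoeffding's inequality, selection among at most $1+\log_2n$ classifiers on the validation sample adds at most $C(\log n/n)^{1/2}$ to the expected error. This is of smaller order than $n^{-\beta/(2\beta+d)}$. □

*Lemma 1:* Let $2<\alpha\le3$, and let $u:\boldsymbol R\to\boldsymbol R$ vanish outside $[-1,1]$ and satisfy $\|u\|_\alpha\le C$. Then, for every $h>0$,

$$\int|u|\,1\{|u|\le h^2|u''|\}\le Ch^\alpha .$$

*Proof:* Points with $u''=0$ contribute nothing. Around any other point $x$, with $\mu=|u''(x)|$, take the centered interval $I_x$ of length $\ell=c\mu^{1/(\alpha-2)}$. For small $c$ we have $\mu/2\le|u''|\le2\mu$ on the fivefold dilate $5I_x$.

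On this interval the set $\{|u|\le2h^2\mu\}$ has measure at most $Ch$. Otherwise it would contain three points at mutual distances exceeding a large multiple of $h$, and their second divided difference would contradict $|u''|\ge\mu/2$. The integral over $5I_x$ is therefore at most

$$Ch^2\ell^{\alpha-2}\min\{h,\ell\}\le Ch^\alpha\ell .$$

By Vitali's covering lemma, the fivefold dilates of a disjoint subfamily of the $I_x$ cover $\{u''\neq0\}$. The lengths in this subfamily sum to at most $C$. □

*Proof of the upper bounds in Theorem 2:* Put $\Delta=f^1-f^2$ and $\alpha=\min\{\beta,3\}$. Let $J$ be the Bartlett density, proportional to $(1-|y|^2)_+$. For $h\le1$ and $f\in\mathcal F$, the usual bias and variance bounds give

$$D_n(J_h,f)\le C\big(h^2+(nh^d)^{-1/2}\big). \tag{A1}$$

Note also that $|D_n(K,f)-D_n(K',f)|\le\int|K-K'|$. Let $\tau'\le1$ be a small constant multiple of $\tau$, and let $h\le\sqrt{\tau'}$.

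*First design.* Take $K^1=K^2=J_h$. A wrong decision or a tie at $x$ implies

$$|\Delta(x)|\le|T(x)-\Delta(x)|\le|T(x)-ET(x)|+Ch^\alpha+Ch^2\sum_{i=1}^d|\partial_i^2\Delta(x)| .$$

Hence $|\Delta(x)|$ is at most $d+2$ times one of the $d+2$ terms on the right. Integrate $|\Delta|$ over each of the corresponding sets in $B(1)$. For the last $d$ sets, use Lemma 1 on lines parallel to the axes. This gives

$$R_n\le C\big((nh^d)^{-1/2}+h^\alpha\big). \tag{A2}$$

*Second design.* Let $\rho=(h^2/\tau')^{1/(d+2)}\in[h,1]$. For multi-indices with $|\iota|,|\iota'|\le\lceil\beta\rceil$, choose bounded functions $w^\iota$ supported in $B(1)$ such that $\int y^{\iota'}w^\iota$ equals $1$ if $\iota=\iota'$ and $0$ otherwise. Put

$$H=J_h-\sum_{2\le|\iota|\le\lceil\beta\rceil}(h/\rho)^{|\iota|}\Big(\int y^\iota J\Big)(w^\iota)_\rho .$$

Then $\int H=1$, and the moments of $H$ of orders $1,\dots,\lceil\beta\rceil$ vanish. The subtracted sum is supported in $B(\rho)$ and bounded by $C_1h^2\rho^{-d-2}=C_1\tau'$. Thus

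$$K=\frac{H+C_1\tau'1_{B(2)}}{1+C_1\tau'|B(2)|}$$

is a probability density, and $\int|K-J_h|\le C\tau'$.

Take $K^1=K^2=K$. On $B(1)$ the floor cancels, so $T$ is a positive multiple of the same statistic formed with the kernel $H$. We have $\int H^2\le Ch^{-d}$ and $\int|y|^\beta|H|\le Ch^2\rho^{\beta-2}$. The bias and variance bounds now give

$$R_n\le C\big((nh^d)^{-1/2}+h^\gamma\tau'^{-(\gamma-2)/2}\big). \tag{A3}$$

*Choice of $h$.* The two terms balance at $h_*=n^{-1/(2\alpha+d)}$ in (A2), and at $h_*=(\tau'^{\gamma-2}/n)^{1/(2\gamma+d)}$ in (A3). Take $h=\min\{h_*,\sqrt{\tau'}\}$.

If $\tau'\ge n^{-2/(d+4)}$, then $h\ge n^{-1/(d+4)}$ in both cases, so by (A1) the $L_1$ error is at most $C\tau'$. Choose $\tau'/\tau$ so that $C\tau'\le\tau$, and put $C_0=\tau/\tau'$. Both designs then meet the budget and have risk at most $C(nh^d)^{-1/2}$. The better of them gives the upper bound in (3).

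Finally, as $b\to0$, the density in Procedure 1 tends in $L_1$ to the uniform density $U$ on $B(2)$. The kernel estimate formed with $U$ equals $1/|B(2)|$ throughout $B(1)$. Since

$$\int|f-f'|=2-2\int\min\{f,f'\} \tag{A4}$$

for any two densities, $D_n(U,f)=\tau(f)$. Together with Theorem 1 and Proposition 1, this proves part 3) of Theorem 2 and the last assertion of Theorem 3. □

*Setting for the lower bounds:* Fix a design and write $\delta=R_n(K^1,K^2)$. By Proposition 1, $n\delta^2\to\infty$ uniformly over designs.

Fix $r_1\in[3/4,1)$ and $\kappa\in(0,\kappa_0]$, where $\kappa_0$ is a small constant depending only on $d$ and $f_0$. Lemmas 2–4 assume that $n$ is large and $\delta$ is small. These thresholds and the constants $c,C$ may now depend on $r_1$ and $\kappa$. Constants written $C_*$ depend only on $d$ and $f_0$.

Let $B'=B((1+r_1)/2)$ and $c_0=\min\{1,\min_{B'}f_0\}$. Call $G$ *admissible* if it is smooth, is supported in $B'$, has zero integral, and satisfies $\|G\|_\beta\le c_0$. Then $f_0+G\in\mathcal F$ and $f_0+G\le2f_0$. Write $P_G$ for probability under $(f^1,f^2)=(f_0+G,f_0)$. The definition of $\delta$ gives

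$$\int|G(x)|\,P_G\big(G(x)T(x)<0\big)\,dx\le2\delta. \tag{A5}$$

Fix a smooth $\psi$ supported in $B'$, with zero integral and $\psi=1$ on $B(r_1)$.

An arbitrary noise density may have spikes that affect the mean of $T$ but rarely its sign. The next lemma removes them and turns (A5) into deterministic information.

*Lemma 2:* There are a number $s=C\delta$ and a set $A\subset B(r_1)$ with $|B(r_1)\setminus A|\le\kappa$ such that the following hold with $k=K^1\,1\{K^1\le ns\}$.

a) For $x\in A$,
$$n\int\min\Big\{1,\Big(\frac{K^1(x-y)}{ns}\Big)^2\Big\}f_0(y)\,dy\le C_*\kappa .$$

b) For admissible $G$, the integral of $|G|$ over $\{x\in A:G(x)<0,\ k*G(x)>3s\}$ is at most $4\delta$.

c) For every smooth $G$ supported in $B(r_1)$ with zero integral,
$$\big|\{x\in B(r_1):G(x)=0,\ |k*G(x)|>C\delta\|G\|_\beta\}\big|\le3\kappa .$$

*Proof:* Put $t=4\delta/\kappa^2$, $s_0=t\|\psi\|_\infty/\kappa$, and $s=s_0/\sqrt\kappa$. For small $\delta$ we have $\|t\psi\|_\beta\le c_0/2$. Let $A$ be the set of $x\in B(r_1)$ with

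$$P_{t\psi}(T(x)<0)+P_{-t\psi}(T(x)>0)\le\kappa .$$

By (A5) and Markov's inequality, $|B(r_1)\setminus A|\le\kappa$.

Fix $x\in A$. Couple each observation from $f_0$ maximally with one from $f_0\pm t\psi$, and keep the second class unchanged. The expected absolute change in $T(x)$ is at most $t\,K^1*|\psi|(x)\le\kappa s_0$. Markov's inequality then yields

$$P_0(|T(x)|>s_0)\le3\kappa. \tag{A6}$$

Since the classes are independent, there is a number $v$ with $P_0(|\hat f^1(x)-v|>s_0)\le3\kappa$. Here $\hat f^1(x)$ is a sum of $n$ independent copies of $W=K^1(x-X)/n$, where $X$ has density $f_0$. Let $\chi$ be the characteristic function of $W$. For $|u|\le1/s$,

$$|\chi(u)|^n\ge E\cos\big(u(\hat f^1(x)-v)\big)\ge1-7\kappa ,$$

so $n(1-|\chi(u)|^2)\le C_*\kappa$. Averaging over these $u$ gives

$$nE\min\{1,(W-W')^2/s^2\}\le C_*\kappa,$$

where $W'$ is an independent copy of $W$.

Since $EW'\le\|f_0\|_\infty/n$, we have $W'\le w:=2\|f_0\|_\infty/n$ with probability at least $1/2$. The last bound therefore also holds with $(W-w)_+$ in place of $W-W'$. Now use $W^2\le2(W-w)_+^2+2w^2$ and $ns^2\ge1/\kappa$ to obtain a).

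Let $f^1\le2f_0$. By a), replacing $K^1$ with $k$ changes $\hat f^1(x)$ with probability at most $C_*\kappa$. The resulting sum has mean $k*f^1(x)$ and variance at most $C_*\kappa s^2$. Thus $|\hat f^1(x)-k*f^1(x)|\le s$ except with probability $C_*\kappa$.

Taking $f^1=f_0$ and using (A6), we find that $|\hat f^2(x)-k*f_0(x)|\le2s$ except with probability $C_*\kappa$. The law of $\hat f^2$ does not depend on $G$. Hence, for all admissible $G$,

$$P_G\big(|T(x)-k*G(x)|>3s\big)\le C_*\kappa\le1/2 .$$

With (A5), this proves b).

For c), scale $G$ so that $\|G\|_\beta=c_0/2$, and apply b) to $\pm G-t\psi$. Since $|k*t\psi|\le s$, each of the two sets $\{x\in A:G(x)=0,\ \pm k*G(x)>4s\}$ has measure at most $4\delta/t\le\kappa$. Adding $B(r_1)\setminus A$ proves c). □

Apply a) at one point of $A\cap B(1/4)$. Since $f_0$ is bounded away from zero on $B(3/4)$,

$$\int_{B(1/2)}k^2\le Cn\delta^2,\qquad\big|\{y\in B(1/2):K^1(y)>ns\}\big|\le C_*\kappa/n. \tag{A7}$$

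Write $\langle w\rangle=k*w(0)$, $r_0=1/16$, and $q=\lceil\beta\rceil+2d$. The next lemma says that, away from the origin, $k$ acts on smooth functions almost as a constant does. Its proof passes from most points to a single point by randomized translation, a device that goes back to Stein [17].

*Lemma 3:* Let $w$ be smooth, supported in $\{1\le|y|\le7\}$, with zero integral. Then

$$|\langle w(\cdot/r)\rangle|\le C\delta r^{-\beta}\|w\|_{C^q},\qquad0<r\le r_0 .$$

*Proof:* Put $\varphi_w(u)=\big(k*w(\cdot/r)\big)(ru)$ and $\sigma^2=\int_{B(1/4)}\varphi_w^2$. It suffices to show that $\sigma\le C\delta r^{-\beta}$ whenever $\|w\|_{C^{q-d}}\le1$. Indeed, $\partial^\iota\varphi_w=\varphi_{\partial^\iota w}$, so this bound applies to all derivatives of order at most $d$. Sobolev's inequality then bounds $\varphi_w(0)=\langle w(\cdot/r)\rangle$.

Let $Z$ be Gaussian white noise and put $\tilde w=\int_{B(1/2)}w(\cdot-z)\,dZ(z)$. Almost surely $\tilde w$ is smooth, has zero integral, and is supported in $\{1/2\le|y|\le15/2\}$. Its expected squared Sobolev norm of order $q-d$ is bounded, so $E\|\tilde w\|_\beta\le C$.

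For $|u|\le1/4$, the variable

$$\varphi_{\tilde w}(u)=\int_{B(1/2)}\varphi_w(u-z)\,dZ(z)$$

is centered normal with variance at least $\sigma^2$. Its absolute value is thus at least $\sigma/2$ with probability at least $0.6$. Consequently, with probability at least $0.2$, we have $|\varphi_{\tilde w}|\ge\sigma/2$ on at least half of $B(1/4)$. By Markov's inequality, we can fix such a realization with $\|\tilde w\|_\beta\le C$.

Let $z_a$ run through the points of $16r\boldsymbol Z^d\cap B(1/8)$. With independent uniform signs $\epsilon_a$, put

$$G=r^\beta\sum_a\epsilon_a\tilde w((\cdot-z_a)/r).$$

The terms have disjoint supports in $B(5/8)$, so $\|G\|_\beta\le C$. The function $G$ vanishes on $V=\bigcup_a(z_a+B(r/4))$, and $|V|$ is bounded below by a positive constant depending only on $d$.

Consider $x=z_a+ru\in V$ with $|\varphi_{\tilde w}(u)|\ge\sigma/2$. Whatever the other signs are, at least one value of $\epsilon_a$ makes $|k*G(x)|\ge r^\beta\sigma/2$. For some choice of all the signs, this inequality therefore holds on a subset of $V$ of measure at least $|V|/4>3\kappa$. Lemma 2c) forces $r^\beta\sigma\le C\delta$. □

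Fix a smooth $\omega$ with $1_{B(1)}\le\omega\le1_{B(2)}$ and a smooth density $\zeta$ supported in $\{1\le|y|\le2\}$. For a polynomial $Q$, define

$$Q^{[r]}=Q\,\omega(\cdot/r)-\Big(\int Q\,\omega(\cdot/r)\Big)\zeta_r .$$

This function equals $Q$ on $B(r)$, vanishes outside $B(2r)$, and has zero integral. Put

$$\eta=\langle\zeta_{r_0}\rangle,\qquad\theta=\langle1^{[r_0]}\rangle .$$

These numbers measure the height of the floor of $k$ and the mass of the peak above it.

*Lemma 4:* Let $\beta>3$ and $\varepsilon,\tau\in(0,1]$. Suppose that

$$\theta\ge\varepsilon,\qquad\eta\le\tau/\varepsilon,\qquad(n\delta^2)^{-2/d}\le\tau/\varepsilon .$$

Then $\delta\ge c\Psi_n(\tau)$. Here $c$ and the threshold for $n$ may also depend on $\varepsilon$.

*Proof:* Put $h=c_1(n\delta^2)^{-1/d}$. By (A7) and the Cauchy–Schwarz inequality, we can choose $c_1$ so that $\int_{B(h)}k\le\varepsilon/4$.

Let $c_2$ be small, and let $\rho$ be the largest number $2^{-i}r_0$, $i\ge0$, not exceeding $c_2(h^2/\tau)^{1/(d+2)}$. Since $h^2/\tau\le C$, these two quantities differ by at most a factor of two. Since $h\to0$ and $\tau\le1$, we have $h\le\rho$ for large $n$. We claim that

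$$\delta\ge c\min\{h^3,\ h^2\rho^{\beta-2}\}. \tag{A8}$$

Inserting the definitions of $\rho$ and $h$ and solving for $\delta$ then proves the lemma. To prove (A8), we may assume $\delta\rho^{2-\beta}\le c_3h^2$, where the small constant $c_3$ is chosen last. In particular, $\delta\rho^{-\beta}\le c_3$ and $\delta\le c_3h^2$.

Apply Lemma 3 to $\zeta_{2r}-\zeta_r$ and to $1^{[2r]}-1^{[r]}$, and sum over $r=\rho,2\rho,\dots,r_0/2$. Since $k\ge0$, we obtain

$$\langle\zeta_\rho\rangle\le C\tau+C\delta\rho^{-\beta-d},\qquad\langle\omega(\cdot/\rho)\rangle\ge\langle1^{[\rho]}\rangle\ge\varepsilon-C\delta\rho^{-\beta}\ge\frac{3\varepsilon}4. \tag{A9}$$

At most $\varepsilon/4$ of the last mass lies in $B(h)$, so $\langle|y|^2\omega(y/\rho)\rangle\ge\varepsilon h^2/2$. Put $v=\varepsilon h^2/(16d)$. For some coordinate, which we call the first, $\langle y_1^2\omega(y/\rho)\rangle\ge8v$.

Let $Q(y)=(y_1+u)^2$ with $u^2\le v$. Since $Q\ge y_1^2/2-v$ and $\int k\le1$, we have $\langle Q\,\omega(\cdot/\rho)\rangle\ge3v$. Also $|u|\le\rho$, so $\int Q\,\omega(\cdot/\rho)\le C\rho^{d+2}$. For the dyadic values of $r$ above, Lemma 3 gives $|\langle Q^{[2r]}-Q^{[r]}\rangle|\le C\delta r^{2-\beta}$. Summing and using (A9), we get

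$$\langle Q^{[r_0]}\rangle\ge3v-C\tau\rho^{d+2}-C\delta\rho^{2-\beta}. \tag{A10}$$

The constants $C$ here do not depend on $c_2$ or $c_3$.

For $|z|\le1$ let $G^z=\big((y_1-z)^2\big)^{[3r_0]}$. Take $x\in B(r_0)$ with $u=x_1-z$ and $u^2\le v$. The function $G^z(x+\cdot)-Q^{[r_0]}$ has zero integral, is supported in $\{r_0\le|y|\le7r_0\}$, and has bounded $C^q$ norm. By Lemma 3, $k*G^z(x)$ differs from $\langle Q^{[r_0]}\rangle$ by at most $C\delta$. If $c_2$ and $c_3$ are small, (A10) therefore gives $k*G^z(x)\ge2v$.

Put $t=v/\|\psi\|_\infty\le v$, and choose $c_4$ so that $G=c_4(G^z-t\psi)$ is admissible for all $|z|\le1$. On the slab $\{x\in B(r_0):(x_1-z)^2\le t/2\}$ we have

$$G(x)\le-c_4t/2,\qquad k*G(x)\ge c_4v>3s,$$

provided that $c_3$ is small. Since $|A\cap B(r_0)|\ge|B(r_0)|/2$, averaging over $z\in[-1,1]$ shows that some slab meets $A$ in measure at least $c\sqrt t$. Lemma 2b) gives $\delta\ge ct^{3/2}\ge ch^3$, which proves (A8). □

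*Proof of Theorem 3:* It remains to prove (4), and by symmetry we may take $j=1$. Fix a large integer $i$, and set $\kappa=\varepsilon=1/i$, $r_1=1-1/i$, and $\tau=1$. The last two hypotheses of Lemma 4 hold for large $n$, because $\eta\le\|\zeta_{r_0}\|_\infty$ and $n\delta^2\to\infty$. Since $\delta=o(\Psi_n(1))$, the lemma implies $\theta<1/i$ for all large $n$ in the sequence. For large $n$, the factor $C\delta$ in Lemma 2c) is also below $1/i$.

Now let $i=i(n)$ tend to infinity slowly enough that these conclusions and Lemma 2 remain valid. Denote the resulting kernels and sets by $k_n$ and $A_n$. Every subsequence has a further subsequence along which $k_n(y)\,dy$ converges vaguely to a measure $\nu$ of mass at most one. It suffices to prove (4) along such a subsequence.

Let $O$ be the open unit ball, and let $G$ be smooth with compact support in $O$ and zero integral. By Lemma 2c), $k_n*G\to0$ in measure on $O\setminus\operatorname{supp}G$. Its pointwise limit $\nu*G$ is continuous and hence vanishes on that open set.

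Thus, for every $x\in O$, the measure $\nu$ annihilates all test functions on $(x-O)\setminus\{0\}$ that have zero integral. It is therefore a constant multiple of Lebesgue measure on this set. Any two of these sets overlap, and their union is $\{0<|y|<2\}$. So $\nu$ has a single constant density $a\le1/|B(2)|$ on that union.

The function $1^{[r_0]}$ has zero integral and equals $1$ at the origin. Hence $\nu(\{0\})=\lim\theta\le0$, and $\nu$ has no atom there.

Let $f$ be a continuous density with compact support in $O$. Then $k_n*f(x)\to a$ for every $x\in O$. Let $\hat f$ be the kernel estimate with kernel $K_n^1$ from a sample of $f$. For $x\in A_n$, Lemma 2a) shows that replacing $K^1_n$ with $k_n$ changes $\hat f(x)$ with probability at most $C_*\kappa\|f/f_0\|_\infty=o(1)$. By Jensen's inequality,

$$E\min\{\hat f(x),f(x)\}\le\min\{k_n*f(x),f(x)\}+o(1)f(x),\qquad x\in A_n .$$

Since $|O\setminus A_n|\to0$, dominated convergence and (A4) give (4) for this $f$.

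A maximal coupling shows that $|D_n(K,f)-D_n(K,f')|\le2\int|f-f'|$, and $\tau(f)$ satisfies the same Lipschitz bound. Approximation in $L_1$ extends (4) to every density on $B(1)$. □

*Proof of the lower bounds in Theorem 2:* Let the design meet the budget $\tau$. The right side of (3) tends to zero uniformly in the stated range, so we may assume that $\delta$ is small. Take $r_1=3/4$ and fix a small $\kappa$. Suppose first that $\tau\le\tau_0$, where $\tau_0$ is a small constant.

By Jensen's inequality, $\int|K^1*f_0-f_0|\le\tau$. For $|\xi|\le1$, the Fourier transform of $f_0$ has modulus at least $\cos1>1/2$. Hence $\int(1-\cos(\xi\cdot y))K^1(y)\,dy\le2\tau$. Averaging over $|\xi|\le1$ gives

$$\int\min\{1,|y|^2\}K^1(y)\,dy\le C\tau, \tag{A11}$$

and in particular $\eta\le C\tau$.

Let $S=\{y\in B(1/2):K^1(y)>ns\}$. The kernel estimate assigns mass at least $\int_SK^1$ to $\bigcup_i(X_i+S)$. By (A7), $f_0$ assigns this set mass at most $C_*\kappa$. Hence $\int_SK^1\le\tau+C_*\kappa$.

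For small $\kappa$ and $\tau_0$, this bound and (A11) show that $k$ has mass at least $3/4$ in a ball $B(C\sqrt\tau)\subset B(r_0)$. It follows that $\theta\ge3/4-C\eta\ge1/2$. By (A7) and the Cauchy–Schwarz inequality, it also follows that

$$n\delta^2\tau^{d/2}\ge c. \tag{A12}$$

This gives the first term of (3). The second term follows from Proposition 1 if $\beta\le3$. If $\beta>3$, it follows from Lemma 4, whose three hypotheses we have just verified for a small constant $\varepsilon$.

Next let $\tau_0\le\tau\le\tau_1$, so that the right side of (3) has order $\Psi_n(1)$. For $\beta\le3$, use Proposition 1. For $\beta>3$, failure of the lower bound would produce designs, along a sequence of sample sizes, that meet the budget $\tau_1$ and have risk $o(\Psi_n(1))$. This contradicts Theorem 3 at any $f\in\mathcal F$ with $\tau(f)>\tau_1$. Part 2) is proved.

Finally, $\mathcal E(g^*)\le\frac12\sum_j\int|\hat f^j-f^j|$, so $\delta\le\tau$. For small $\tau$, (A12) therefore applies and gives $n\tau^{2+d/2}\ge c$. This proves part 1). □
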